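# FORBIDDEN INDUCED SUBGRAPHS AND THE FACTOR TWO FOR THE VERTEX COVER PROBLEM

Claude

*Autonomous unpublished manuscript*

We determine which forbidden induced subgraphs allow the weighted vertex cover problem to be approximated within a constant factor smaller than two. For every fixed forest $F$ with $h$ vertices, a randomized polynomial-time algorithm attains the ratio $2-2^{-O(h)}$ on graphs with no induced copy of $F$. If finitely many graphs are forbidden and none is a forest, a constant ratio below two would give such a ratio for all graphs with unit weights.

## 1. Introduction

Let $G$ be a graph with $n$ vertices, at least one edge and positive vertex weights $w_v$. A *cover* is a set of vertices meeting every edge, and its complement is a *stable set*. We write $\tau$ for the least weight of a cover and $\tau^*$ for the value of the usual linear programming relaxation. A randomized algorithm has *ratio* $\rho$ if it always delivers a cover and the expected weight is at most $\rho\tau$. A graph is *$F$-free* if it has no induced subgraph isomorphic to $F$.

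Hochbaum [10] conjectured that no constant ratio below two is attainable in polynomial time unless $P=NP$. Khot and Regev [12] derived this from the Unique Games Conjecture, and a recent preprint [16] proves it outright. Hochbaum also showed that one forbidden induced subgraph can change the answer: graphs with no induced star on $p+1$ leaves admit the ratio $2-1/p$. We ask which other graphs can take the place of the star. The answer is the forests.

There is a standard way to approach such a question. One removes triangles [2], colors the remaining graph with $k$ colors, and applies Hochbaum's bound $2-2/k$. That a bounded number of colors suffices for every forest $F$ is the triangle-free case of the Gyárfás–Sumner conjecture [8, 19], and the coloring would also have to be found efficiently. Published proofs cover special trees, such as trees of radius two [13] and subdivided stars [18]. For arbitrary trees, Bierbaumer and Bucić [3] obtain a number of colors polylogarithmic in $n$. This does not improve on the ratio $2-\Theta(1/\sqrt{\log n})$ available for all graphs [11].

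The closest earlier work is that of Bonnet and Rzążewski [4], who use the coloring approach for string graphs. They propose a classification of the hereditary classes that admit a ratio below two, and mention graphs of girth at least five as an undecided case. We give this classification for all classes defined by finitely many forbidden induced subgraphs. The argument uses no coloring.

Section 2 describes a preprocessing step. Section 3 shows that a ratio below two follows if each vertex can be assigned a distribution on nearby vertices so that the distributions of adjacent vertices overlap, however slightly.

Section 4 contains the main result: such distributions exist in graphs that exclude an induced forest and have no short odd cycles. For a forest with $h$ vertices we obtain the ratio $2-2^{-O(h)}$. We also obtain the ratio $1+\gamma$, for any fixed $0<\gamma\le1$, on those $F$-free graphs that satisfy $\tau\le(1+\gamma^42^{-O(h)})\tau^*$. The bound $2-2/k$ gives no conclusion of this second kind.

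Section 5 proves the converse by a randomized reduction to graphs of large girth.

## 2. Preprocessing with vectors

We use a form of Halperin's [9] semidefinite version of the Nemhauser–Trotter partition [14]. Consider the relaxation

$$
\begin{array}{lll}
\text{minimize} & wx=\sum w_vx_v, &\\
\text{subject to} & x_u+x_v\ge 1+\tfrac14\|z_u+z_v\|^2 & \text{for all edges } uv,\\
& 0\le x_v\le 1,\quad \|z_v\|=1 & \text{for all vertices } v.
\end{array}
$$

A cover gives a feasible solution: fix a unit vector $e$, and take $(x_v,z_v)=(1,e)$ on the cover and $(0,-e)$ elsewhere. In terms of $x$ and the Gram matrix of the $z_v$, this is a bounded, strictly feasible semidefinite program. Hence for any fixed $\kappa>0$ a feasible solution with $wx\le(1+\kappa)\tau$ can be found in polynomial time.

Given such a solution and a threshold $0<d<\frac12$, put

$$
P=\{v:x_v>\tfrac12+d\},\qquad Q=\{v:|x_v-\tfrac12|\le d\},\qquad R=\{v:x_v<\tfrac12-d\},
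$$

and let $H$ be the subgraph induced by $Q$. Then

(i) every edge with one end in $R$ has its other end in $P$,

(ii) $wx\ge(\frac12+d)w(P)+(\frac12-d)w(Q)$,

(iii) $\|z_u+z_v\|\le\sqrt{8d}$ for every edge $uv$ of $H$,

(iv) every odd cycle of $H$ has length at least $1/\sqrt{2d}$.

The first three statements follow directly from the constraints. For (iv), the alternating sum of the vectors $z_u+z_v$ around an odd cycle is twice a unit vector, and (iii) bounds each term.

## 3. Graphs with overlapping distributions

For nonnegative vectors $p$ and $q$, let $|p|$ be the sum of the entries of $p$, and let $p\wedge q$ be the entrywise minimum. An *$(r,\eta)$-scheme* in a graph assigns to every vertex $v$ a nonnegative vector $p_v$, indexed by the vertices, such that

- $|p_v|\le1$, and $p_v(c)=0$ whenever $\operatorname{dist}(v,c)>r$;
- $|p_u\wedge p_v|\ge\eta$ for every edge $uv$.

If a scheme exists, linear programming finds one. The notion is a weak relative of Yu's property A [20], which asks for overlaps close to one.

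**Theorem 1.** *Fix an integer $r\ge1$ and numbers $0<\eta\le1$ and $0<\gamma\le\frac14$, and put*

$$
\delta=\frac{\gamma^2}{16r^2\ln(4/(\eta\gamma))}.
$$

*Let $G$ be a weighted graph in which every induced subgraph with no odd cycle of length at most $2r+1$ has an $(r,\eta)$-scheme. In randomized polynomial time one can find*

(a) *a cover of expected weight at most $(2-2\delta)\tau$;*

(b) *a cover of expected weight at most $(1+4\gamma)\tau^*$, provided that $\tau\le(1+\gamma\delta)\tau^*$.*

**Proof.** Solve the relaxation with $\kappa=\gamma\delta/2$, and take a threshold $d\le\delta$, to be specified below. By (iv), $H$ has no odd cycle of length at most $2r+1$. All distances below are measured in $H$. We round with a random hyperplane, as in [7], followed by a local vote.

*Step 0:* Find an $(r,\eta)$-scheme $(p_v)$ in $H$.

*Step 1:* Draw a standard Gaussian vector $g$. Give $c\in Q$ the sign $+1$ if $g\cdot z_c>0$, and $-1$ otherwise. Say that $c$ *opposes* $v$ if $\operatorname{dist}(v,c)\le r$ and the sign of $c$ differs from $(-1)^{\operatorname{dist}(v,c)}$.

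*Step 2:* Let $S$ consist of those $v\in Q$ whose opponents have total $p_v$-mass less than $\eta/2$. Deliver $C=P\cup(Q\setminus S)$.

Let $uv$ be an edge of $H$, and let $c$ lie within distance $r$ of both ends. The two distances differ by exactly one, since equality would give an odd cycle of length at most $2r+1$. Thus $c$ opposes $u$ or $v$. If both ends were in $S$, we would have $|p_u\wedge p_v|<\eta$. Hence $S$ is stable, and $C$ is a cover by (i).

Fix $v\in Q$. For $c$ within distance $r$ of $v$, put $e_c=z_v-(-1)^{\operatorname{dist}(v,c)}z_c$. By (iii), $\|e_c\|\le r\sqrt{8\delta}$, so

$$
\Pr(g\cdot e_c>\gamma)\le\exp\left(-\frac{\gamma^2}{16r^2\delta}\right)=\frac{\eta\gamma}{4}.
$$

By Markov's inequality, the vertices $c$ with $g\cdot e_c>\gamma$ have $p_v$-mass at least $\eta/2$ with probability at most $\gamma/2$. The event $g\cdot z_v>\gamma$ has probability at least $\frac12-\gamma/2$, and on this event every opponent $c$ of $v$ has $g\cdot e_c>\gamma$. Therefore $\Pr(v\in S)\ge\frac12-\gamma$, and

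$$
\mathbb E\,w(C)\le w(P)+(\tfrac12+\gamma)w(Q). \tag{1}
$$

For (a), take $d=\delta$. Since $\delta<1/256$, we have $(2-3\delta)(\frac12+\delta)\ge1$ and $(2-3\delta)(\frac12-\delta)\ge\frac34$. By (1) and (ii),

$$
\mathbb E\,w(C)\le(2-3\delta)wx\le(2-2\delta)\tau .
$$

For (b), consider the vector equal to $1,\frac12,0$ on $P,Q,R$ respectively. It is feasible for the linear relaxation by (i), so its weight $f(d)=w(P)+\frac12w(Q)$ is at least $\tau^*$. The average of this vector over $d\in(0,\frac12)$ is $x$. Consequently

$$
2\int_0^{1/2}(f(s)-\tau^*)\,ds=wx-\tau^*\le2\gamma\delta\tau^*.
$$

Choose $d\in(0,\delta]$ minimizing $f$; there are at most $n+1$ partitions to inspect. Then $f(d)\le(1+\gamma)\tau^*$, and (1) gives $\mathbb E\,w(C)\le(1+2\gamma)f(d)\le(1+4\gamma)\tau^*$. □

## 4. Graphs with a forbidden forest

**Theorem 2.** *For every forest $F$ with $h\ge1$ vertices there are an integer $r\ge1$ and a number $0<\eta\le1$, with $r\le2^{O(h)}$ and $\ln(1/\eta)\le2^{O(h)}$, such that every $F$-free graph with no odd cycle of length at most $2r+1$ has an $(r,\eta)$-scheme.*

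**Proof.** Join a new vertex to one vertex in each component of $F$, and then attach a new leaf to every vertex. The resulting tree $T$ contains $F$ as an induced subgraph, and no two of its vertices have the same neighbors.

Root $T$ anywhere. Call its vertices of even depth *points* and those of odd depth *hubs*. Since $T$ has a perfect matching, there are $t=h+1$ of each. Number the hubs $1,\dots,t$ so that ancestors precede descendants.

Put

$$
M=2^t-1,\qquad \beta_t=\tfrac12,\qquad \beta_{i-1}=2^{-M-1}\beta_i^2\quad(1\le i\le t),
$$

$$
\theta=\frac{\beta_0^{\,t}}{5t^2},\qquad \varepsilon_j=\theta^{j+2},\qquad r=2tM+1,\qquad \eta=\frac{\varepsilon_M}{8M^{tM+1}}.
$$

Then $\beta_0=2^{-4^t}$ and $\ln(1/\eta)=O(t8^t)$, so $r$ and $\eta$ have the required sizes.

Suppose that $G$ has neither an odd cycle of length at most $2r+1$ nor an $(r,\eta)$-scheme. We shall find an induced copy of $T$. The plan is to construct $M$ random walks on $G$, assign a different one to each hub, and use them to map $T$ into $G$. The walks are chosen so that a likely unwanted edge would have given one of them a better step than those it uses.

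*A measure of overlap.* Let $\nu$ range over probability distributions on ordered pairs of adjacent vertices. Let $(p_v)$ range over the families satisfying the first condition in the definition of a scheme. The sum in (2) below is linear in $\nu$, and concave and continuous in $(p_v)$. Since there is no scheme, the minimax theorem gives a single $\nu$ with

$$
\sum_{u,y}\nu(u,y)\,|p_u\wedge p_y|<\eta\qquad\text{for all such }(p_v). \tag{2}
$$

Write $\nu_u=\nu(u,\cdot)$ and $\pi=\sum_u\nu_u$, and let $Y$ be the support of $\pi$.

Let $\mu$ be a nonnegative row vector on $Y$. Let $W$ be a substochastic matrix on $Y$, that is, a nonnegative matrix whose rows $W_y$ have sums at most one. Define

$$
\operatorname{ov}(\mu,W)=\max_{q\ge0,\ |q|\le1}\ \sum_y\mu(y)\,|W_y\wedge q|.
$$

This function is monotone, positively homogeneous and subadditive in $\mu$. If $W'$ is also substochastic, then $\sum_{y'}W'(y,y')(W_{y'}\wedge q)\le(W'W)_y\wedge q$, and so

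$$
\operatorname{ov}(\mu W',W)\le\operatorname{ov}(\mu,W'W). \tag{3}
$$

If $W(y,c)=0$ whenever $\operatorname{dist}(y,c)>r-1$, then

$$
\sum_u\operatorname{ov}(\nu_u,W)<2\eta. \tag{4}
$$

To see this, let $q_u$ attain the maximum for $\nu_u$. We may take $q_u$ to vanish beyond distance $r$ from $u$. Put $p_v=\frac12(q_v+W_v)$, with $W_v=0$ for $v\notin Y$. Then $|p_u\wedge p_y|\ge\frac12|q_u\wedge W_y|$, and (2) gives (4).

*The walks.* We define substochastic matrices $K_1,\dots,K_M$ on $Y$ in turn, each moving a distance of at most two. Suppose that $K_1,\dots,K_{j-1}$ are known. A *$j$-word* is a product of at most $tj$ of these matrices, with repetitions and the empty product allowed. There are at most $M^{tM}$ such words, and (4) applies to each. Put

$$
\Phi_j(\mu)=\max\{\operatorname{ov}(\mu,W): W\text{ is a }j\text{-word}\}.
$$

This function is again monotone, positively homogeneous and subadditive.

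A *cloud of level $j$* is a pair $\xi=(v_\xi,\mu_\xi)$ with the following properties: $v_\xi$ is a vertex of $G$; $\mu_\xi$ is a probability vector on the neighbors of $v_\xi$ in $Y$; $\mu_\xi$ is proportional to a nonnegative integer vector with entries at most $2n$; and

$$
\Phi_j(\mu_\xi)\le\varepsilon_j .
$$

There are finitely many clouds. We select among them by Scarf's lemma [17], in the form used in [15].

**Scarf's lemma.** *Let $A$ be a nonnegative matrix with no zero column, and let $b$ be a positive vector. Suppose that each row ranks linearly the columns in which it has a positive entry. There is a vector $\omega\ge0$ with $A\omega\le b$ such that every column $\xi$ has a row $y$ with the following properties: $A_{y\xi}>0$, $(A\omega)_y=b_y$, and $y$ ranks every column $\xi'$ with $A_{y\xi'}\omega_{\xi'}>0$ at least as high as $\xi$.*

Apply this with columns $\mu_\xi$ and $b=\pi$. Row $y$ ranks clouds with smaller $\mu_\xi(y)$ higher, breaking ties arbitrarily. We obtain weights $\omega_\xi$ with $\sum_\xi\omega_\xi\mu_\xi\le\pi$, and hence $\sum_\xi\omega_\xi\le1$.

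Call $\xi$ *used* if $\omega_\xi>0$, and call $y$ *full* at level $j$ if $\sum_\xi\omega_\xi\mu_\xi(y)=\pi(y)$. Define

$$
\lambda_j(y)=\max_{\xi\text{ used}}\mu_\xi(y),\qquad
\varphi_j(y)=\frac{\lambda_j(y)}{\pi(y)},\qquad
K_j(y,y')=\sum_\xi\frac{\omega_\xi\mu_\xi(y)}{\pi(y)}\,\mu_\xi(y'),
$$

where an empty maximum is zero. The matrix $K_j$ is substochastic and $\pi(y)K_j(y,y')$ is symmetric, so $\pi K_j\le\pi$.

**Fact 1.** *Let $\sigma\ne0$ be a nonnegative vector on $Y$, supported on the neighbors of one vertex. If $\Phi_j(\sigma)\le\frac12\varepsilon_j|\sigma|$, then some $y$ that is full at level $j$ satisfies $\sigma(y)>0$ and $\sigma(y)\ge\frac12|\sigma|\lambda_j(y)$.*

Round the entries of $2n\sigma/|\sigma|$ down. Their sum remains at least $n$, so normalization gives a probability vector $\mu\le2\sigma/|\sigma|$. Since $\Phi_j(\mu)\le\varepsilon_j$, this vector belongs to a cloud. Scarf's lemma supplies a full $y$ with $\mu(y)>0$ and $\mu(y)\ge\lambda_j(y)$. This proves Fact 1.

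Let $Z$ be the set of vertices of $Y$ that are not full at level $j$. Applying Fact 1 to the restriction of $\nu_u$ to $Z$ shows that $\Phi_j(\nu_u)\ge\frac12\varepsilon_j\nu_u(Z)$. Summing over $u$ and using (4), we obtain

$$
\tfrac12\varepsilon_j\pi(Z)\le2\eta M^{tM},
$$

so $\pi(Z)\le1/(2M)$. Hence the set $B$ of vertices that are full at all $M$ levels has $\pi(B)\ge\frac12$.

*A random map of $T$.* Given levels $j_1<\dots<j_t$, perform the following experiment. Draw the image of the root from $\pi$, and then process the hubs in order. If the parent of hub $i$ has image $y$, choose a cloud $\xi$ of level $j_i$ with probability $\omega_\xi\mu_\xi(y)/\pi(y)$, and abort with the remaining probability. Map hub $i$ to $v_\xi$, and draw the images of its children independently from $\mu_\xi$.

A completed experiment maps edges to edges. Call its outcome *monotone* if, whenever $y$ and $y'$ are the images of the parent and a child of a hub $i$,

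$$
\varphi_{j_l}(y)\le\varphi_{j_l}(y')\qquad\text{for all }l<i.
$$

**Fact 2.** *For some choice of $j_1<\dots<j_t$, the experiment is completed with a monotone outcome with probability at least $\beta_0^{\,t}$.*

We construct sets $B=B_t\supseteq\dots\supseteq B_0$ and $\{1,\dots,M\}=L_t\supset\dots\supset L_0$ with $\pi(B_i)\ge\beta_i$ and $|L_i|=2^i-1$.

Given $B_i$ and $L_i$, let $j_i=\max L_i$. The symmetric measure $\pi(y)K_{j_i}(y,y')$ gives $B_i\times B_i$ the mass

$$
\sum_\xi\omega_\xi\mu_\xi(B_i)^2\ge\Big(\sum_\xi\omega_\xi\mu_\xi(B_i)\Big)^2=\pi(B_i)^2,
$$

by the Cauchy–Schwarz inequality and fullness. By symmetry, at least half of this mass lies on pairs with $\varphi_l(y)\le\varphi_l(y')$ for at least half of the $l\in L_i\setminus\{j_i\}$.

The set $L_i\setminus\{j_i\}$ has at most $2^{M-1}$ subsets. Thus it has a subset $L_{i-1}$ of size $2^{i-1}-1$ for which the sets

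$$
A_i(y)=\{y'\in B_i:\varphi_l(y)\le\varphi_l(y')\text{ for all }l\in L_{i-1}\}
$$

satisfy

$$
\sum_{y\in B_i}\pi(y)K_{j_i}(y,A_i(y))\ge2^{-M}\beta_i^2=2\beta_{i-1}.
$$

Let $B_{i-1}$ consist of the $y\in B_i$ with $K_{j_i}(y,A_i(y))\ge\beta_{i-1}$. The other vertices contribute at most $\beta_{i-1}$ to the sum, so $\pi(B_{i-1})\ge\beta_{i-1}$. This completes the construction. Note that $j_1<\dots<j_t$ and $j_1,\dots,j_{i-1}\in L_{i-1}$.

Now require that the root be mapped into $B_0$. Require also that the children of each hub $i$ be mapped into $A_i(y)$, where $y$ is the image of its parent. These requirements imply monotonicity, and the first holds with probability at least $\beta_0$.

If the requirements hold before hub $i$ is processed, then its parent has an image $y\in B_{i-1}$. In particular $y$ is full, so this step does not abort. If the hub has $s$ children, Jensen's inequality shows that all of them land in $A_i(y)$ with probability at least $K_{j_i}(y,A_i(y))^s\ge\beta_0^{\,s}$. There are $t$ points in all, and Fact 2 follows. We fix these levels from now on.

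**Fact 3.** *For a hub and a point that are not adjacent in $T$, the probability that the outcome is monotone and their images are adjacent is at most $4\theta$.*

Along the path of $T$ from the hub to the point, the experiment produces a sequence of used clouds and vertices

$$
\xi_0,\ y_1,\ \xi_1,\ \dots,\ y_m,\ \xi_m,\ y_{m+1},\qquad 1\le m<t.
$$

Let $k_0,\dots,k_m$ be the levels of the clouds. They are distinct.

The probability of a complete outcome is a product, with a factor $\omega_\xi$ for each hub, $\mu_\xi(y)$ for each edge, and $\pi(y)^{1-\deg}$ for each point, where $\deg$ is its degree in $T$. Sum out the leaves that lie off the path, one at a time, using $|\mu_\xi|=1$ and $\sum_\xi\omega_\xi\mu_\xi\le\pi$. The probability of completing the experiment with a given sequence is then at most

$$
\omega_{\xi_0}\mu_{\xi_0}(y_1)\prod_{i=1}^m\frac{\omega_{\xi_i}\mu_{\xi_i}(y_i)}{\pi(y_i)}\,\mu_{\xi_i}(y_{i+1}). \tag{5}
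$$

We call (5) the *mass* of the sequence. It describes a Markov chain, which may abort, and it can be read in either direction. Forwards, the chain starts with $\xi_0$ drawn according to $\omega$. Backwards, it starts with $y_{m+1}$ drawn from $\pi$. In both directions a step from $\xi$ to $y$ has probability $\mu_\xi(y)$, and a step from $y$ to $\xi$ has probability $\omega_\xi\mu_\xi(y)/\pi(y)$.

Let $j=k_a$ be the smallest level on the path and $k=k_b$ the largest. Write $\lambda=\lambda_j$ and $\varphi=\varphi_j$. Call a sequence *rising* if

$$
\varphi(y_{a+1})\le\varphi(y_{m+1}).
$$

A monotone outcome gives a rising sequence. Indeed, the hub in position $a$ has the smallest number on the path, so no other hub on the path is its ancestor. Hence from the position of $y_{a+1}$ onwards the path moves away from the root, through hubs with larger numbers, and $\varphi$ does not decrease.

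For a given $\xi_0$, and for $y$ adjacent to $v_{\xi_0}$, let $\sigma(y)$ be the forward probability that the sequence is rising and ends at $y$. For all other $y$ put $\sigma(y)=0$. It suffices to show that $\sum_{\xi_0}\omega_{\xi_0}|\sigma|\le4\theta$. Put

$$
D=D(\xi_0)=\{y:\sigma(y)\ge\theta\lambda(y)\},
$$

so that $\lambda(D)\le1/\theta$. We bound the contributions from outside and inside $D$ by $2\theta$ each.

*Outside $D$.* Let $\sigma'$ be the restriction of $\sigma$ to $Y\setminus D$, and put $W'=K_{k_{b+1}}\cdots K_{k_m}$. The vector $\sigma'$ is dominated by a combination of vectors $\mu_\xi W'$, with $\xi$ of level $k$ and with nonnegative coefficients summing to at most one. If $W$ is a $j$-word, then $W'W$ is a $k$-word. By (3),

$$
\Phi_j(\sigma')\le\varepsilon_k\le\theta\varepsilon_j.
$$

If $|\sigma'|\ge2\theta$, Fact 1 would give a vertex $y\notin D$ with $\sigma(y)\ge\theta\lambda(y)$, contrary to the definition of $D$. Thus $|\sigma'|<2\theta$ for every $\xi_0$.

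*Inside $D$.* We bound the mass of all rising sequences that end in $D(\xi_0)$. For a used cloud $\xi$ of level $j$, let $\rho_\xi(y)$ be the forward probability, given $\xi_a=\xi$, that the sequence is rising and ends at $y$. Put $W''=K_{k_{a+1}}\cdots K_{k_m}$. Since $\mu_\xi(u)\le\varphi(u)\pi(u)$ and $\pi W''\le\pi$,

$$
\rho_\xi(y)=\sum_{u:\ \varphi(u)\le\varphi(y)}\mu_\xi(u)W''(u,y)\le\varphi(y)\pi(y)=\lambda(y). \tag{6}
$$

Also,

$$
\sum_\xi\omega_\xi\rho_\xi(y)\le(\pi W'')(y)\le\pi(y). \tag{7}
$$

*Case 1: $b<a$.* Fix the sequence up to $\xi_b$, which also fixes $D$. Given $y_{b+1}=u$, the probability of rising and ending at $y$ is at most $W'(u,y)$. By (6) it is also at most $\lambda(y)$. Let $q$ equal $\theta\lambda$ on $D$ and zero elsewhere, so that $|q|\le1$. The probability of rising and ending in $D$ is at most

$$
\theta^{-1}\sum_u\mu_{\xi_b}(u)\,|W'_u\wedge q|\le\theta^{-1}\Phi_k(\mu_{\xi_b})\le\theta^{-1}\varepsilon_k\le\theta .
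$$

*Case 2: $b>a$.* Let $\Xi(y)$ be the set of used clouds $\xi$ of level $j$ with $\rho_\xi(y)\ge\theta^2\lambda(y)$. Conditioning on the sequence up to $\xi_a$, and using $\theta^2\lambda(D)\le\theta$, we see that the rising sequences with $y_{m+1}\in D$ and $\xi_a\notin\Xi(y_{m+1})$ have mass at most $\theta$.

For the rising sequences with $\xi_a\in\Xi(y_{m+1})$, read (5) backwards. Fix $y=y_{m+1}$ and the sequence back to $\xi_b$. The next vertex $y_b$ is drawn from $\mu_{\xi_b}$. Let $U(u,\xi)$ be the backward probability that $\xi_a=\xi$, given $y_b=u$. On a rising sequence, the step from $y_{a+1}$ to $\xi_a=\xi$ has probability

$$
\frac{\omega_\xi\mu_\xi(y_{a+1})}{\pi(y_{a+1})}\le\omega_\xi\varphi(y_{a+1})\le\omega_\xi\varphi(y).
$$

Given $y_b=u$, the probability of a rising sequence with $\xi_a=\xi$ is therefore at most $\min\{U(u,\xi),\omega_\xi\varphi(y)\}$.

Put $q(\xi)=\theta^2\omega_\xi\varphi(y)$ for $\xi\in\Xi(y)$, and $q(\xi)=0$ otherwise. By the definition of $\Xi(y)$ and by (7), $|q|\le1$. Hence the conditional probability of rising with $\xi_a\in\Xi(y)$ is at most

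$$
\theta^{-2}\sum_u\mu_{\xi_b}(u)\,|U_u\wedge q|. \tag{8}
$$

Let $X$ be the matrix whose rows are the vectors $\mu_\xi$ of level $j$. Its rows sum to one, so $|U_u\wedge q|\le|(UX)_u\wedge qX|$ and $|qX|\le1$. Moreover, $UX=K_{k_{b-1}}\cdots K_{k_a}$ is a $k$-word. Thus (8) is at most $\theta^{-2}\varepsilon_k\le\theta$.

In either case the contribution from inside $D$ is at most $2\theta$. This proves Fact 3.

There are at most $t^2$ pairs consisting of a hub and a point, and $4\theta t^2<\beta_0^{\,t}$. By Facts 2 and 3, some outcome has the property that a hub and a point have adjacent images exactly when they are adjacent in $T$.

Two hubs, or two points, cannot have adjacent images, since this would give an odd cycle of length less than $2t$. Two vertices of $T$ with the same image would therefore have the same neighbors in $T$, so the map is injective. Its image is an induced copy of $T$, and $G$ is not $F$-free. □

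Induced subgraphs of $F$-free graphs are $F$-free, so Theorem 2 supplies the hypothesis of Theorem 1, with $\delta\ge\gamma^32^{-O(h)}$. In the following corollaries $c_0$ is an absolute constant, and the degree of the polynomial bounding the running time does not depend on $F$.

**Corollary 2A.** *For every fixed forest $F$ with $h\ge1$ vertices, a randomized polynomial-time algorithm finds, in any weighted $F$-free graph, a cover of expected weight at most $(2-2^{-c_0h})\tau$.*

**Corollary 2B.** *Fix a forest $F$ with $h\ge1$ vertices and a number $0<\gamma\le1$. A randomized polynomial-time algorithm finds, in any weighted $F$-free graph with $\tau\le(1+\gamma^42^{-c_0h})\tau^*$, a cover of expected weight at most $(1+\gamma)\tau^*$.*

**Proof.** Use Theorem 1(a) with parameter $\frac14$ for the first corollary, and Theorem 1(b) with parameter $\gamma/4$ for the second. □

Some dependence on $h$ is necessary. The graphs excluding the star on $h$ vertices include all graphs of maximum degree $h-2$. For these, Austrin, Khot and Safra [1] show, under the Unique Games Conjecture, that it is hard to improve on the ratio $2-(2+o(1))\ln\ln h/\ln h$. We do not determine the best dependence on $h$ for general forests.

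## 5. Graphs of large girth

The following reduction uses the deletion argument of Erdős [6]. Sparse random blow-ups of this kind were used for the stable set problem in [5].

**Theorem 3.** *Fix an integer $k\ge3$ and a number $0<\varepsilon<1$. Suppose that a randomized polynomial-time algorithm has ratio $2-\varepsilon$ on graphs with unit weights and no cycle of length at most $k$. Then some randomized polynomial-time algorithm has ratio $2-\varepsilon/2$ on all graphs with unit weights.*

**Proof.** Let $G$ have $n$ vertices. Small graphs can be solved exactly, so assume that $n$ is large. Put $N=n^{10k}$ and $\alpha=n^{-2}$. Replace each vertex $v$ by a set $V_v$ of $N$ vertices. For each edge $uv$, join each pair in $V_u\times V_v$ independently with probability $n^5/N$. With probability $1-o(1)$:

(a) there are at most $\alpha N$ cycles of length at most $k$;

(b) for every edge $uv$, there is an edge between any $\alpha N$ vertices of $V_u$ and any $\alpha N$ vertices of $V_v$.

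Indeed, the expected number of cycles in (a) is at most $kn^{6k}=o(\alpha N)$. The probability that (b) fails is at most $n^24^N\exp(-\alpha^2n^5N)=n^24^Ne^{-nN}$.

Delete a vertex from every cycle of length at most $k$, and run the given algorithm on the remaining graph, which has a cover of size at most $N\tau$. Adding the deleted vertices to the output gives a cover $C'$ of the random graph. Put

$$
C=\{v:|V_v\setminus C'|<\alpha N\}.
$$

When (a) and (b) hold, $C$ is a cover of $G$ and $|C'|\ge(1-\alpha)N|C|$. Its expected size is then at most

$$
\frac{(2-\varepsilon)\tau+\alpha}{1-\alpha}.
$$

The ends of a maximal matching form a cover of size at most $2\tau$. Deliver $C$ if it is a smaller cover, and the matching cover otherwise. Since $\tau\ge1$, the expected size is at most $(2-\varepsilon+o(1))\tau$. □

**Corollary 3A.** *Let $\mathcal F$ be a finite family of nonempty graphs, and let $\mathcal C$ be the class of graphs with no induced subgraph in $\mathcal F$.*

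(a) *If $\mathcal F$ contains a forest, some randomized polynomial-time algorithm has a constant ratio below two on the weighted graphs in $\mathcal C$.*

(b) *If $\mathcal F$ contains no forest, such an algorithm, even for unit weights, gives a constant ratio below two on all graphs with unit weights.*

**Proof.** Part (a) follows from Corollary 2A. In (b), every member of $\mathcal F$ contains a cycle. Hence, for some $k$, the class $\mathcal C$ contains all graphs with no cycle of length at most $k$, and Theorem 3 applies. □

The theorem of [16] states that vertex cover with unit weights is NP-hard to approximate within any fixed factor below two. Given that theorem, which is used nowhere in the proofs above, an algorithm as in (b) would imply $NP\subseteq BPP$, by repetition and Markov's inequality. Barring that inclusion, $\mathcal C$ admits a constant ratio below two exactly when $\mathcal F$ contains a forest.
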